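# Past the 1/L barrier: Global convergence for constrained weak Minty problems with an arbitrary parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Lipschitz inclusions that satisfy the weak Minty variational inequality (MVI) with parameter $\rho$. Existing first-order guarantees require $\rho>-1/L$. We give an extragradient-type scheme that converges for *every* $\rho$ under a growth condition at infinity. The condition holds on all bounded domains and throughout the previously known range. The scheme keeps the $O(\varepsilon^{-2})$ complexity, and one weak Minty solution suffices for convergence of the whole sequence. Its cost is exponential only in the number of strongly nonmonotone directions. A cutting-plane variant solves problems on bounded domains in $\mathbb R^n$ with $C^n(1+|\rho|L)^{n-1}\log\frac1\varepsilon\log\log\frac1\varepsilon$ oracle calls, up to logarithms in $|\rho|L$. Lower bounds for deterministic methods show that the exponent $n-1$ is optimal, and that the dependence on $\varepsilon$ is optimal for every $\rho<-1/L$ and $n\ge2$.

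## 1 Introduction

Nonconvex-nonconcave minimax problems are intractable in general, so global guarantees need structure. The weak MVI of Diakonikolas et al. (2021) supplies such structure while still allowing limit cycles. Its parameter $\rho\le0$ measures how nonmonotone the problem may be.

Pethick et al. (2022, Thm. 3.1) proved an $O(1/k)$ bound on the best squared residual for constrained and regularized problems with $\rho>-1/(2L)$. Their iterates converge if, in addition, every zero is a weak Minty solution. The range has since been extended to $\rho>-1/L$, where the proximal subproblem behind these methods stops being strongly monotone. This restriction matters even in the plane: their computations for the Forsaken game rule out any $\rho\geq-1/L$.

We show that the subproblem need not be monotone. An approximate solution can be located by comparing topological degrees on concentric spheres.

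**Contributions.**

1. We replace the restriction on $\rho$ by a weaker condition that is vacuous on bounded domains. We obtain an $O(1/k)$ rate, $O(\varepsilon^{-2})$ oracle complexity, and convergence of the iterates (Theorem 3.1).
2. With a centroid update, the complexity in fixed dimension is $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ for every $\rho$.
3. We prove two lower bounds (Theorem 3.3). The first matches this dependence on $\varepsilon$ whenever $|\rho|L>1$. The second matches the factor $(|\rho|L)^{n-1}$. On bounded domains, $|\rho|L=1$ is therefore the threshold for linear convergence, and the problem remains solvable beyond it.

**Related work.** For unconstrained problems, Diakonikolas et al. (2021) treat $\rho>-1/(8L)$ and Fan et al. (2024) reach about $-0.63/L$. The closest results are those of Alacaoglu et al. (2024), who obtain $\tilde O(\varepsilon^{-2})$ with constraints for $\rho>-1/L$, and Pethick et al. (2025), who remove the logarithm. This range is tight for particular methods, such as fixed-step optimistic gradient (Bi, 2026). Proximal point analyses like that of Evens et al. (2025) take the resolvent of the whole operator as given.

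Anagnostides et al. (2025) obtain logarithmic dependence on $1/\varepsilon$ by combining strict cuts with the ellipsoid method. They assume the Minty condition, or a gap-based weak variant with a small parameter. Soleymani et al. (2026) do the same with a resolvent oracle. Our centroid update uses their strict-cut idea.

Several other ingredients are borrowed. The relative error test with a halfspace projection is due to Solodov and Svaiter (1999) and was used for weak MVIs by Pethick et al. (2025). Ye and He (2015) keep all halfspaces to make the whole sequence converge. Computing degrees from samples goes back to Stenger (1975), and bisection on a boundary invariant underlies the Brouwer algorithm of Chen and Deng (2008). Our second lower bound adapts the hidden paths of Hirsch et al. (1989), with a largest-component adversary in the spirit of Llewellyn et al. (1989). See Rubinstein (2016) for Euclidean Brouwer lower bounds.

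## 2 Problem formulation and preliminaries

We seek $z\in\mathbb R^n$ with
$$0\in Tz:=Az+Fz .$$
For a minimax problem, $F=(\nabla_x\varphi,-\nabla_y\varphi)$ and $A$ encodes constraints and regularizers. An *$\varepsilon$-solution* is a point with $\operatorname{dist}(0,Tz)\le\varepsilon$. An *oracle call* evaluates $F$ or a resolvent of $A$. We count only oracle calls, and $O(\cdot)$ hides absolute constants in the formal statements.

**Assumption I.**

1. $A$ is maximally monotone.
2. $F$ is $L$-Lipschitz.
3. There are $z^\star\in\operatorname{zer}T$ and $\rho\le0$ with $\langle v,z-z^\star\rangle\ge\rho\|v\|^2$ for all $(z,v)\in\operatorname{gph}T$.

A positive $\rho$ can always be replaced by $0$.

**Assumption II.** There are $\mu\in[0,L]$ with $\mu|\rho|<1$, and a known subspace $V$ of dimension $d$ with orthogonal projector $P$, such that:

1. $\langle v,z-z^\star\rangle\ge-\mu\|z-z^\star\|^2$ for all $(z,v)\in\operatorname{gph}T$ with $\|z\|$ sufficiently large.
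2. $F+\mu\,\mathrm{id}+LP$ is monotone.

Part 2 is no restriction, since $V=\mathbb R^n$ always satisfies it. A smaller $V$ only improves the bounds. Part 1 is qualitative: the radius beyond which it holds enters neither the algorithm nor the bounds.

**Example 1 (the known range).** If $\rho>-1/L$, Assumption II follows from Assumption I with $\mu=L$ and $d=0$.

**Example 2 (bounded problems).** Let $\rho$ be arbitrary. If $\operatorname{dom}A$ is bounded, part 1 is vacuous. If $F$ is bounded, it holds for every $\mu>0$, because $\langle v,z-z^\star\rangle\ge\langle Fz-Fz^\star,z-z^\star\rangle$.

**Example 3 (few nonmonotone directions).** Let $F$ be $L_0$-Lipschitz and monotone on every translate of $V^\perp$. This covers games that become convex-concave once $d$ coordinates are fixed. If $z-z'=a+b$ with $a\in V^\perp$ and $b\in V$, then
$$\langle Fz-Fz',z-z'\rangle\ge-2L_0\|a\|\|b\|-L_0\|b\|^2 .$$
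Hence part 2 holds for any $\mu\in(0,L_0]$ with $L=L_0+L_0^2/\mu$.

## 3 Convergence for an arbitrary parameter

Fix $\gamma\ge1/(2L)$ with $|\rho|<\gamma<1/\mu$, where $1/0=\infty$, and put
$$\theta=\min\Big\{1-\frac{|\rho|}\gamma,\ 1-\gamma\mu\Big\},\qquad \delta=\frac{\gamma\theta}2,\qquad \kappa=\frac{1+3\gamma L}{\theta}\ge\frac52 .$$
Let $\chi=3$ if $d=n$ and $\chi=\kappa$ otherwise, and define
$$\Gamma=\chi\log\kappa\,\big(1+d(25\kappa)^{d-1}\log\kappa\big).$$

> **Algorithm 1.** Choose $z^0$, tolerances $\varepsilon_k>0$, and one of the rules (P), (C). For (C), let $K_0$ be the closed ball around $z^0$ of radius $2R$, where $R>0$ and $R\ge\|z^0-z^\star\|$. Repeat for $k=0,1,\dots$
>
> 1. Obtain $(\bar z^k,v^k)\in\operatorname{gph}T$ from Algorithm 2 with input $(z^k,\varepsilon_k)$.
> 2. Update by the chosen rule.
>    - **(P)** Let $\mathcal D_k=\{w:\langle v^k,\bar z^k-w\rangle\ge\rho\|v^k\|^2\}$. Let $z^{k+1}$ be the projection of $z^k$ onto $\mathcal D_0\cap\dots\cap\mathcal D_k$.
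>    - **(C)** Let $z^{k+1}$ be the centroid of $K_{k+1}=\{w\in K_k:\langle v^k,z^k-w\rangle\ge0\}$.

**Theorem 3.1.** *Let Assumptions I and II hold, and let $D=\|z^0-z^\star\|$.*

*(i) With rule (P),*
$$\min_{k\le m}\|v^k\|^2\le\frac1{m+1}\Big(\frac{D^2}{\delta^2}+\sum_{k\le m}\varepsilon_k^2\Big).$$
*If $\varepsilon_k\to0$, then $(z^k)$ and $(\bar z^k)$ converge to the same zero of $T$.*

*(ii) With rule (P) and $\varepsilon_k\equiv\varepsilon$, an iterate with $\|v^k\|\le\varepsilon$ is reached within $O\big(\Gamma(1+D^2/(\delta\varepsilon)^2)\big)$ oracle calls.*

*(iii) With rule (C) and $\varepsilon_k\equiv\varepsilon$, such an iterate is reached within $O(\Gamma n\,\ell\log\ell)$ oracle calls, where $\ell=\log(16+R/(\delta\varepsilon))$. If $d=0$, the factor $\log\ell$ can be dropped.*

In the setting of Pethick et al. (2022), take $d=0$, $\mu=L$ and $\gamma=3/(4L)$. Then $\kappa=13$ and $\delta=3/(32L)$. Their rate is recovered up to a constant, and the iterates converge without any condition on the other zeros. For all $\rho>-1/L$, part (ii) recovers the dimension-free $O(\varepsilon^{-2})$ complexity. For $\rho\le-1/L$, the bound in (ii) grows with $d$ but not with $n$.

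### 3.1 Bounded domains

If $\operatorname{dom}A$ is bounded, take $\mu=0$, $V=\mathbb R^n$ and $\gamma=2|\rho|+1/L$. Then $\theta\ge1/2$, $\kappa\le8+12|\rho|L$ and $\delta\ge1/(4L)$. Substituting gives the following.

**Corollary 3.2.** *Let Assumption I hold with any $\rho$, and let $\operatorname{dom}A$ be bounded. Then Theorem 3.1 applies. In particular, rule (C) finds an $\varepsilon$-solution within*
$$C^n(1+|\rho|L)^{n-1}\log^2(2+|\rho|L)\;\ell_0\log\ell_0,\qquad \ell_0=\log(16+LR/\varepsilon),$$
*oracle calls, where $C$ is an absolute constant.*

### 3.2 Lower bounds

Consider the problems satisfying Assumption I in which $A$ is the normal cone of a known compact convex set of diameter at most $R$. Let $\mathcal N$ be the least number such that, on all these problems, some deterministic method has an $\varepsilon$-solution among the first $\mathcal N$ points at which it evaluates $F$.

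**Theorem 3.3.** *Let $n\ge2$.*

*(i) If $|\rho|L>1$, there is $c>0$, depending only on $|\rho|L$, such that $\mathcal N\ge c\,\ell_0\log\ell_0$ for all $\varepsilon\le cLR$.*

*(ii) There is an absolute constant $c>0$ such that, if $|\rho|L\ge1/c$,*
$$\mathcal N\ge(c|\rho|L)^{n-1}\Big\lfloor\frac{\log(cLR/\varepsilon)}{\log(|\rho|L)}\Big\rfloor .$$

For fixed $n\ge2$ and fixed $|\rho|L>1$, we conclude that
$$\mathcal N=\Theta\Big(\log\frac{LR}\varepsilon\,\log\log\frac{LR}\varepsilon\Big)\qquad(\varepsilon\to0).$$
In contrast, $\mathcal N=O(\log\frac{LR}\varepsilon)$ for fixed $n$ and fixed $|\rho|L<1$. Part (ii) shows that the exponential factor in Corollary 3.2 is unavoidable once $|\rho|L$ exceeds an absolute constant.

## 4 Extrapolation by a search over spheres

Given $x$, we want $(\bar z,v)\in\operatorname{gph}T$ with $\bar z+\gamma v\approx x$. Put $\beta=2\gamma L\ge1$ and $\eta=1/(12\kappa)$. For $p\in V$, the operator
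$$B_pz=z-x+\gamma Fz+\beta\big(P(z-x)-p\big)$$
is strongly monotone. Let $z(p)$ be the unique zero of $\gamma A+B_p$, and define
$$\Phi:V\to V,\qquad \Phi(p)=p-P(z(p)-x).$$
If $\Phi(p)=0$, then $x\in z(p)+\gamma Tz(p)$. As in a Lyapunov–Schmidt reduction, only a $d$-dimensional equation remains.

A *probe at $p$* computes $(\bar z,v)\in\operatorname{gph}T$ such that, with $\phi(p):=p-P(\bar z-x)$,
$$s:=\bar z-x+\gamma v-\beta\phi(p)\quad\text{satisfies}\quad\|s\|\le\theta\eta\|\bar z-x\|. \tag{1}$$
Given a tolerance $\varepsilon$, let $r=\gamma\varepsilon/2$. The probe is *accepted* if
$$\|\bar z-x+\gamma v\|\le\tfrac\theta3W,\qquad W:=\max\{\|\bar z-x\|,r\}. \tag{2}$$

**Lemma 4.1.** *Let Assumptions I and II hold.*

*(i) $\Phi$ is $1$-Lipschitz. If $d\ge1$, it has degree $1$ on all sufficiently large spheres centered at $0$.*

*(ii) A probe can be computed with $O(\chi\log\kappa)$ oracle calls.*

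*(iii) If the probe at $p$ is rejected, then $\langle\Phi(q),\phi(p)\rangle>0$ for all $q\in V$ with $\|q-p\|\le2\eta\max\{\|p\|,r\}$.*

Let $r_j=\eta r(1+\eta)^j$, and let $\mathcal S$ be a maximal $\eta$-separated subset of the unit sphere of $V$. To *scan sphere $j$* is to probe every point of $r_j\mathcal S$. If all these probes are rejected, the scan reports the degree of
$$q\mapsto\sum_{p\in r_j\mathcal S}\big(2\eta r_j-\|q-p\|\big)_+\,\phi(p) \tag{3}$$
on the sphere $\|q\|=r_j$. This needs no further oracle calls. For $d=2$ it is a winding number.

> **Algorithm 2.** Input $(x,\varepsilon)$. Stop and return $(\bar z,v)$ as soon as any probe is accepted.
>
> 1. Probe $p=0$, and set $a=0$.
> 2. For $j=1,2,4,\dots$, scan sphere $j$. If the degree is zero, set $a=j$ and continue. Otherwise set $b=j$ and go to step 3.
> 3. Repeatedly scan sphere $j=\lfloor(a+b)/2\rfloor$. Set $a=j$ if the degree is zero, and $b=j$ otherwise.

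The degree is $0$ near the origin and $1$ far away, but it cannot change next to a sphere on which all probes are rejected. Some probe must therefore be accepted.

**Lemma 4.2.** *Under Assumptions I and II, Algorithm 2 terminates, and its output satisfies:*

*(i) $\|\bar z-x\|\le\frac32\gamma\max\{\|v\|,\varepsilon\}$.*

*(ii) If $\|v\|>\varepsilon$, then $\langle v,x-\bar z\rangle\ge(|\rho|+\delta)\|v\|^2$.*

*(iii) The number of oracle calls is $O\big(\Gamma\log\log(16+\|v\|/\varepsilon)\big)$, and $O(\Gamma)$ if $d=0$.*

A long search thus returns a large $v$, which gives a deep cut. This is why Theorem 3.1(ii) has no logarithm in $\varepsilon$.

## 5 Conclusion

On bounded domains, the weak MVI gives global convergence for every $\rho$. In fixed dimension $n\geq2$, crossing $-1/L$ costs exactly a factor $\log\log\frac1\varepsilon$ in the dependence on the accuracy. At $|\rho|L=1$ our upper bound applies, but we do not know whether this factor is needed. The lower bounds concern deterministic methods and general operators. Randomized methods and saddle gradient fields remain to be studied.

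## References

- A. Alacaoglu, D. Kim, S. J. Wright (2024). Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity. arXiv:2402.05071.
- I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang (2025). A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.
- H. H. Bauschke, P. L. Combettes (2017). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer.
- Z. Bi (2026). Exploring theoretical limits and discovering algorithms by optimizing mathematical proofs. arXiv:2612.33860.
- X. Chen, X. Deng (2008). Matching algorithmic bounds for finding a Brouwer fixed point. *J. ACM*.
- K. Deimling (1985). *Nonlinear Functional Analysis*. Springer.
- J. Diakonikolas, C. Daskalakis, M. I. Jordan (2021). Efficient methods for structured nonconvex-nonconcave min-max optimization. *AISTATS*.
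- B. Evens, P. Pas, P. Latafat, P. Patrinos (2025). Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity. *Math. Program.*
- Y. Fan, Y. Li, B. Chen (2024). Weaker MVI condition: Extragradient methods with multi-step exploration. *ICLR*.
- B. Grünbaum (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*
- M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis (1989). Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*.
- D. C. Llewellyn, C. Tovey, M. Trick (1989). Local optimization on graphs. *Discrete Appl. Math.*
- T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, V. Cevher (2022). Escaping limit cycles: Global convergence for constrained nonconvex-nonconcave minimax problems. *ICLR*; arXiv:2302.09831.
- T. Pethick, I. Mavrothalassitis, V. Cevher (2025). Efficient interpolation between extragradient and proximal methods for weak MVIs. *ICLR*.
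- A. Rubinstein (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
- A. Soleymani, G. Farina, P. Jaillet (2026). Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691.
- M. V. Solodov, B. F. Svaiter (1999). A hybrid projection-proximal point algorithm. *J. Convex Anal.*
- F. Stenger (1975). Computing the topological degree of a mapping in $\mathbb R^n$. *Numer. Math.*
- P. Tseng (2000). A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*
- M. Ye, Y. He (2015). A double projection method for solving variational inequalities without monotonicity. *Comput. Optim. Appl.*

## A Preliminary facts

A maximally monotone operator has a closed graph. Its sum with a Lipschitz strongly monotone operator on $\mathbb R^n$ has exactly one zero (Bauschke and Combettes, 2017).

A continuous map $V\to V$ with no zero on a sphere centered at $0$ has an integer Brouwer degree, which depends only on its values on that sphere (Deimling, 1985, Ch. 1). We use the following properties.

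- The degree is invariant under homotopies with no zero on the sphere.
- It equals $1$ for the identity, and $0$ if the map has no zero in the ball.
- It agrees on two concentric spheres if the closed shell between them contains no zero.

A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960).

Finally, a continuous map on a convex set is $L$-Lipschitz if at each point it equals one of finitely many $L$-Lipschitz maps.

## B Proofs

### B.1 Proofs of Section 3

**Proof of Theorem 3.1.** Define $\mathcal D_k$ as in (P) under both rules. The weak MVI gives $z^\star\in\mathcal D_k$. If $\|v^k\|>\varepsilon_k$, Lemma 4.2(ii) gives
$$\langle v^k,z^k-w\rangle\ge\delta\|v^k\|^2\qquad\text{for all }w\in\mathcal D_k. \tag{4}$$

(i) For $w\in\bigcap_j\mathcal D_j$, the projection satisfies
$$\|z^{k+1}-w\|^2\le\|z^k-w\|^2-\|z^{k+1}-z^k\|^2. \tag{5}$$
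By (4), $\|z^{k+1}-z^k\|\ge\delta\|v^k\|$ whenever $\|v^k\|>\varepsilon_k$. Summing (5) with $w=z^\star$ yields
$$\sum_{k:\,\|v^k\|>\varepsilon_k}\|v^k\|^2\le D^2/\delta^2, \tag{6}$$
which proves the rate.

The sequence $(z^k)$ is bounded, so it has a cluster point $z^\infty$. Each $\mathcal D_j$ is closed and contains $z^k$ for $k>j$, so $z^\infty\in\bigcap_j\mathcal D_j$. By (5), $z^k\to z^\infty$. If $\varepsilon_k\to0$, then $v^k\to0$ by (6), and $\bar z^k\to z^\infty$ by Lemma 4.2(i). The graph of $T$ is closed, so $0\in Tz^\infty$.

(ii) By Lemma 4.2(iii), an iteration with $\|v^k\|>\varepsilon$ costs $O(\Gamma\|v^k\|^2/\varepsilon^2)$. The first iteration with $\|v^k\|\le\varepsilon$ costs $O(\Gamma)$. Now apply (6).

(iii) As long as $\|v^k\|>\varepsilon$, inequality (4) at $w=z^\star$ shows that the ball around $z^\star$ of radius $\min\{R,\delta\varepsilon\}$ remains in $K_{k+1}$. Each step multiplies the volume by at most $1-1/e$, so there are $O(n\ell)$ such iterations. In each of them, (4) also gives $\delta\|v^k\|\le\|z^k-z^\star\|\le3R$. By Lemma 4.2(iii), each iteration costs $O(\Gamma\log\ell)$, or $O(\Gamma)$ if $d=0$. ∎

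### B.2 Proofs of Section 4

**Proof of Lemma 4.1.** The operator $B_p$ is Lipschitz with constant $M=1+3\gamma L=\theta\kappa$. Assumption II gives
$$\langle B_pz-B_pz',z-z'\rangle\ge\theta\|z-z'\|^2+\gamma L\|P(z-z')\|^2. \tag{7}$$
If $d=n$, Lipschitz continuity of $F$ gives the modulus $1+\gamma L$. In all cases $B_p$ is $(M/\chi)$-strongly monotone.

(i) Let $u=P(z(p)-z(p'))$. Monotonicity of $A$ and (7) give $\gamma L\|u\|^2\le\beta\langle p-p',u\rangle$. Since $\beta=2\gamma L$, this is equivalent to $\|p-p'-u\|\le\|p-p'\|$. So $\Phi$ is $1$-Lipschitz.

Suppose $\Phi(p)=-\lambda p$ with $\lambda\ge0$, and write $z=z(p)$. Then $P(z-x)=(1+\lambda)p$, and $z-x+\gamma v+\beta\lambda p=0$ for some $v\in Tz$. Put $c=\|x-z^\star\|$ and $t=\|z-z^\star\|\ge\|p\|-c$. For large $\|p\|$, take the inner product with $z-z^\star$ and use Assumption II:
$$0\ge\theta t^2-ct+\beta\lambda(\|p\|^2-c\|p\|)>0 .$$
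This is a contradiction. So on large spheres the linear homotopy from $\Phi$ to the identity has no zero.

(ii) Run the method of Tseng (2000) from $u=x$ with $\alpha=1/(2M)$:
$$\bar z=(\mathrm{id}+\alpha\gamma A)^{-1}(u-\alpha B_pu),\qquad s=\frac{u-\bar z}\alpha-B_pu+B_p\bar z,\qquad u^+=u-\alpha s .$$
Then $s\in(\gamma A+B_p)\bar z$. The vector $v=F\bar z+(s-B_p\bar z)/\gamma$ lies in $T\bar z$, and $s$ is the residual in (1). With $z=z(p)$,
$$\begin{aligned}\|u^+-z\|^2&=\|u-z\|^2-2\alpha\langle s,\bar z-z\rangle+\alpha^2\|B_pu-B_p\bar z\|^2-\|u-\bar z\|^2\\&\le\|u-z\|^2-\tfrac1\chi\|\bar z-z\|^2-\tfrac34\|u-\bar z\|^2\\&\le\big(1-\tfrac1{2\chi}\big)\|u-z\|^2 .\end{aligned}$$
The second line also gives $\|s\|\le3M\|u-\bar z\|\le4M\|u-z\|$. Since $M/(\theta\eta)=12\kappa^2$, after $O(\chi\log\kappa)$ steps we have $\|s\|\le\frac12\theta\eta\|x-z\|$.

Strong monotonicity gives
$$\|\bar z-z(p)\|\le\|s\|/\theta. \tag{8}$$
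Hence $\|s\|\le\frac12\theta\eta\|\bar z-x\|+\frac12\|s\|$, which implies (1). The probe stops as soon as (1) holds.

(iii) Write $\phi=\phi(p)$. Rejection and (1) give $\beta\|\phi\|>\theta W/4>0$. Together with $\|p\|\le\|\phi\|+W$, this yields
$$\max\{\|p\|,W\}\le(1+8\gamma L/\theta)\|\phi\|\le3\kappa\|\phi\| .$$
By (1) and (8), $\|\Phi(p)-\phi\|\le\eta W\le\|\phi\|/4$. Also $\|q-p\|\le6\kappa\eta\|\phi\|=\|\phi\|/2$. By (i), $\|\Phi(q)-\phi\|\le\frac34\|\phi\|$, and the claim follows. ∎

**Proof of Lemma 4.2.** *Termination.* If $d=0$, then $\phi(0)=0$, and (1) shows that the first probe is accepted. Let $d\ge1$, and write $\deg_j$ for the degree of $\Phi$ on sphere $j$.

If the probe at $0$ is rejected, Lemma 4.1(iii) shows that $\Phi$ has no zero in the ball of radius $2\eta r\ge r_1$. Thus $\deg_0=\deg_1=0$.

Suppose all probes on sphere $j$ are rejected. Every $q$ with $r_j\le\|q\|\le r_{j+1}$ is within $2\eta r_j$ of a probe point. So $\Phi$ has no zero in this shell, and $\deg_j=\deg_{j+1}$. On sphere $j$, at least one weight in (3) is positive, so (3) has positive inner product with $\Phi(q)$. By the linear homotopy, the reported degree equals $\deg_j$.

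By Lemma 4.1(i), step 2 cannot run forever. Throughout step 3 we have $a<b$ and $\deg_a=\deg_{a+1}=0\ne\deg_b$. Hence $b-a\ge2$, and each completed scan strictly decreases $b-a$. This cannot continue indefinitely, so some probe is accepted.

*Parts (i) and (ii).* Let $e=\bar z-x+\gamma v$. If $\|\bar z-x\|\le r$, then (2) gives $\gamma\|v\|\le\frac43r$, so $\|v\|\le\varepsilon$. Otherwise $\gamma\|v\|\ge\frac23W$, so $\|e\|\le\frac12\theta\gamma\|v\|$. In that case
$$\langle v,x-\bar z\rangle=\gamma\|v\|^2-\langle v,e\rangle\ge\gamma(1-\tfrac\theta2)\|v\|^2\ge(|\rho|+\delta)\|v\|^2 .$$
In both cases $W\le\frac32\gamma\max\{\|v\|,\varepsilon\}$.

*Part (iii).* If the first probe is accepted, Lemma 4.1(ii) gives the bound. Otherwise, let the accepted probe be at a point $p$ on sphere $j$. Doubling followed by bisection scans at most $2\log_2j+2$ spheres.

By (1), (2) and $\beta\ge1$, we have $\|\phi(p)\|\le W/2$. Hence
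$$r_j=\|p\|\le\tfrac32W\le\tfrac92r\max\{1,\|v\|/\varepsilon\},$$
and so $j\le24\kappa\log\big(54\kappa\max\{1,\|v\|/\varepsilon\}\big)$.

The open balls of radius $\eta/2$ around the points of $\mathcal S$ are disjoint and lie in the shell with radii $1\pm\eta/2$. Comparing volumes gives $|\mathcal S|\le2d(1+2/\eta)^{d-1}\le2d(25\kappa)^{d-1}$. Multiplying the number of scans, the size of $\mathcal S$ and the cost of a probe proves (iii). ∎

### B.3 Proofs of Section 3.2

Rescaling the arguments and values of $F$ shows that $\mathcal N$ depends only on $n$, $|\rho|L$ and $LR/\varepsilon$. Notation in this subsection is independent of Section 4.

In both constructions $Fz^\star=0$, and $F$ points *outward* on the feasible set $\mathcal C$. This means $\langle Fz,u\rangle\ge0$ for all $z\in\mathcal C$ and $u\in N_{\mathcal C}(z)$. Then $\|Fz+u\|\ge\|Fz\|$ and $\langle u,z-z^\star\rangle\ge0$. So $\operatorname{dist}(0,Tz)=\|Fz\|$ on $\mathcal C$, and it suffices to check the weak MVI for $F$ on $\mathcal C$.

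**Proof of Theorem 3.3(i).** Padding with zero coordinates reduces the claim to $n=2$. Normalize so that $\rho=-1$, $L>1$ and $\mathcal C=[0,1]^2$, with points $z=(y,t)$. We define $F$ on $\mathcal C$ and extend it by composing with the projection onto $\mathcal C$. We may therefore assume that all queries lie in $\mathcal C$.

The field will be vertical except in a band of unknown height. Only queries in this band reveal on which side the solution lies.

*The instances.* Fix $\zeta\in(0,1)$ with $1+4\zeta\le L$, and let $\omega=e^{-\pi/\zeta}\le\zeta$. For $m>0$ and $\psi\ge0$, define
$$\Xi(m,\psi)=m(\sin\alpha,-\cos\alpha),\qquad \alpha=\begin{cases}\pi,&\psi\le m,\\ \pi+\zeta\log(m/\psi),&m\le\psi\le m/\omega,\\ 0,&\psi\ge m/\omega,\end{cases}$$
and set $\Xi(0,\psi)=0$. This map is continuous. Differentiation shows that it is $(1+\zeta)$-Lipschitz in $m$ and $\zeta$-Lipschitz in $\psi$.

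Let $N=\lfloor\sqrt{\omega/(4\varepsilon)}\rfloor$, which is large for small $\varepsilon$, and let $m_0=\omega/(2N^2)\ge2\varepsilon$. For the nodes $i=0,\dots,N$, put $h_i(y)=(1-|Ny-i|)_+$. Define the set of levels
$$\Lambda=\{\omega^j/N:\ j=0,1,2,\dots,\ \omega^j\ge1/N\},\qquad|\Lambda|\ge(\zeta/\pi)\log N .$$
An instance consists of a node $i^\star\in\{1,\dots,N-1\}$ and levels $\lambda_i\in\Lambda$ for $i\ne i^\star$. Set $\lambda_{i^\star}=0$, $y^\star=i^\star/N$, and
$$\psi(y)=\max_i\lambda_ih_i(y),\qquad m(y,t)=t+\min\{m_0,\omega\psi(y)\},$$
$$Fz=\big(\operatorname{sign}(y-y^\star)\,\Xi_1(m,\psi),\ \Xi_2(m,\psi)\big).$$

The function $\psi$ is $1$-Lipschitz and vanishes at $y^\star$. So $F$ is continuous across $y=y^\star$, and its Lipschitz constant is at most $(1+\zeta)^2+\zeta\le L$. It vanishes at $z^\star=(y^\star,0)$, and
$$\langle Fz,z-z^\star\rangle=\Xi_1|y-y^\star|+\Xi_2t\ge-mt\ge-m^2=-\|Fz\|^2 .$$
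We have $Fz=(0,-m)$ at $t=0$ and $Fz=(0,m)$ at $t=1$. Since $\Xi_1\ge0$, the field also points outward on the two sides.

*The adversary.* It maintains a set $I$ of candidates for $i^\star$ and sets $\Lambda_i$ of candidates for $\lambda_i$. Initially $I=\{1,\dots,N-1\}$ and $\Lambda_i=\Lambda$. Let $q=\lfloor\log_2|\Lambda|\rfloor-1$.

A query $(y,t)$ *touches* the one or two nodes with $h_i(y)>0$. The adversary removes them from $I$ and puts $m=t+m_0$. It then treats each touched node $i$ as follows.

- On each of the first $q$ touches, it replaces $\Lambda_i$ by the larger of $\{\lambda\in\Lambda_i:\lambda h_i(y)\le m\}$ and $\{\lambda\in\Lambda_i:\lambda h_i(y)\ge m/\omega\}$. At most one level lies in neither set. So $|\Lambda_i|+1$ is at most halved, and $\Lambda_i$ stays nonempty.
- On touch $q+1$, it *opens* the node. It reduces $\Lambda_i$ to one element and keeps the larger of the parts of $I$ to the left and to the right of $i$.

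All remaining instances now give the same value of $F(y,t)$. Indeed, $i^\star$ is untouched, so $\psi(y)\ge1/(2N^2)$ and $m(y,t)=t+m_0$. The value of $\psi(y)$ clipped to $[m,m/\omega]$ is determined, and hence so is $\Xi$. If no touched node is open, then $\Xi_1=0$. If one is open, then $\operatorname{sign}(y-y^\star)$ is determined. The adversary returns this common value, whose norm is at least $m_0>\varepsilon$.

After $Q=\lfloor\frac q4\log_2N\rfloor$ queries, at most $2Q/q\le\frac12\log_2N$ nodes are open. Therefore
$$|I|\ge(N-1)/\sqrt N-2Q>0$$
for large $N$. Some instance is thus consistent with all answers, and $\mathcal N>Q$. Since $Q$ has order $\log N\log\log N$, the claim follows. ∎

For part (ii), write $z=(y,t)\in\mathbb R^{n-1}\times\mathbb R$. For $g\in\mathbb R^{n-1}$ and $w\ge0$, let
$$H(g,w)=\Big(2\min\{\|g\|,(w-\|g\|)_+\}\frac g{\|g\|},\ \max\{w-2\|g\|,-w\}\Big),$$
with first block $0$ at $g=0$. The norms of the two blocks add up to $w$, so $\|H(g,w)\|\ge w/\sqrt2$. The map $H$ is $3$-Lipschitz in each argument, and $H(g,w)=-we_n$ when $\|g\|\ge w$.

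Define $E(z)=H(y,\|z\|/2)$ for $t\ge0$ and $E(z)=-\frac12\|z\|e_n$ for $t\le0$. This map is positively homogeneous and $6$-Lipschitz, and $\|E(z)\|\ge\|z\|/3$. The next lemma moves its zero to a place that a given method does not find.

**Lemma B.1.** *Let $0<\sigma\le10^{-4}$ and $M=\lfloor(1600\sigma)^{1-n}/100\rfloor$. For every deterministic strategy making $M$ queries, there are a $6$-Lipschitz map $G:\mathbb R^n\to\mathbb R^n$, a point $a$ with $\|a\|\le1/4$, and an orthogonal matrix $Q$ such that:*

1. *$G=E$ on $\{\|z\|\ge1\}$.*
2. *$G(z)=E(Q(z-a))$ on $\bar B(a,\sigma)$, and $\|G\|\ge\sigma/3$ outside this ball.*
3. *When run on $G$, the strategy makes no query in $\bar B(a,\sigma)$.*

**Proof.** Let $h=10\sigma$, and let $\Omega$ be the open ball of radius $1/4$ around $0$. A *path* is a sequence $(p_i)_{i\le m}$, with $m\ge0$, such that:

- $p_{-j}=(\frac14+2hj)e_n$ for $j\ge0$, and $p_1,\dots,p_m\in\bar\Omega$;
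- consecutive vertices are at a distance in $[h,2h]$;
- all other pairs of vertices are at distance greater than $2h$.

We call $p_m$ its *head*.

*Step 1: a tube around a path.* Let $S_i=[p_{i-1},p_i]$, with unit direction $u_i$. For $j\ge i+2$ and $\lambda,\lambda'\in[0,1]$, take the points $\lambda p_i+(1-\lambda)p_{i-1}$ and $\lambda'p_{j-1}+(1-\lambda')p_j$. Expanding their squared distance in terms of distances between vertices bounds it below by
$$h^2\big(4-3\lambda\lambda'-4\lambda(1-\lambda)-4\lambda'(1-\lambda')\big)\ge0.8h^2 .$$
The inequality uses $2\lambda\lambda'\le\lambda^2+\lambda'^2$ and $2-4\lambda+2.5\lambda^2\ge0.4$. So nonconsecutive segments are more than $8\sigma$ apart.

In the triangle $p_{i-1}p_ip_{i+1}$, the side opposite $p_i$ is strictly the longest. Hence $\langle u_i,u_{i+1}\rangle>-1/2$. For $i<m$, let $\nu_i$ be the unit vector along $u_i+u_{i+1}$, so that $\langle\nu_i,u_i\rangle=\langle\nu_i,u_{i+1}\rangle>1/2$. Put $\nu_m=u_m$.

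Define linear maps by $Y_iz=y$ for $i\le0$ and $Y_{i+1}=Y_i(\mathrm{id}-2\nu_i\nu_i^\top)$. The reflection sends $u_{i+1}$ to $-u_i$. So each $Y_i$ annihilates $u_i$ and is isometric on $u_i^\perp$. Put $g_i(z)=Y_i(z-p_i)$ and
$$Z_i=\{z:\ \|g_i(z)\|\le\sigma,\ \ \langle z-p_{i-1},\nu_{i-1}\rangle\ge0\ge\langle z-p_i,\nu_i\rangle\}.$$

Suppose $\|g_i(z)\|\le\sigma$ and $j\in\{i-1,i\}$. If $|\langle z-p_j,u_i\rangle|\ge2\sigma$, then $\langle z-p_j,\nu_j\rangle$ has the same sign as $\langle z-p_j,u_i\rangle$. So $Z_i$ is a cylinder with two disjoint end faces, and it lies within $3\sigma$ of $S_i$. Nonconsecutive pieces are therefore disjoint. On the hyperplane $\langle z-p_i,\nu_i\rangle=0$ we have $g_i=g_{i+1}$, so consecutive pieces meet exactly in a common end face.

*Step 2: the field of a path.* Define the $1$-Lipschitz function
$$w(z)=\begin{cases}\min\{\sigma,\|z-p_m\|/2\},&\|z\|\le1/2,\\ \max\{\sigma,\min\{\|z\|-\frac12,\|z\|/2\}\},&\|z\|\ge1/2.\end{cases}$$
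Set
$$G(z)=\begin{cases}H(g_i(z),w(z)),&\|z\|\le1/2,\ z\in Z_i,\\ H(y,w(z)),&\|z\|\ge1/2,\ t\ge0,\\ -w(z)e_n,&\text{otherwise.}\end{cases}$$
The formulas agree on common end faces. On the lateral boundaries and on the last end face we have $\|g_i\|\ge w$, so $H=-we_n$ there. The same holds where $t=0$ and $\|z\|\ge1/2$. On the sphere $\|z\|=1/2$ we have $w=\sigma$, and the tube there is $\{\|y\|\le\sigma,\ t>0\}$ with $g_i=y$. Thus $G$ is continuous, and hence $6$-Lipschitz by Appendix A.

Property 1 is immediate. The ball $\bar B(p_m,\sigma)$ meets only the piece $Z_m$, and does so in the half where $\langle z-p_m,u_m\rangle\le0$. Outside this ball, $w\ge\sigma/2$. So property 2 holds with $a=p_m$ and $Q\xi=(Y_m\xi,-\langle u_m,\xi\rangle)$.

Extending a path changes $G$ only within distance $2h$ of the old head and the new vertices.

*Step 3: a large unexplored component.* Remove from $\Omega$ at most $M$ closed balls of radius $s=10h$. We claim that one connected component of the remainder has more than half the volume of $\Omega$.

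Draw $b,b'$ independently and uniformly from $\Omega$. If $[b,b']$ meets a given removed ball, then for some $\lambda\in\{0,s,2s,\dots\}\cap[0,1]$ the point $\lambda b+(1-\lambda)b'$ is within $2s$ of its center. For each $\lambda$ this has probability at most $(16s)^n$, as one sees by conditioning on the endpoint with the smaller weight.

So the segment meets some removed ball with probability at most $M(2/s)(16s)^n\le0.32$. Hence $b$ and $b'$ lie in the same component with probability above $1/2$. This probability is the sum of the squared volume fractions of the components, so the largest fraction exceeds $1/2$.

*Step 4: the adversary.* Let $X\ni p_0$ be a maximal subset of $\bar\Omega$ with pairwise distances at least $h$. Call two points *adjacent* if their distance is at most $2h$.

After $k$ queries, remove the balls of radius $10h$ around them, and let $U_k$ be the component from Step 3. Each $U_k$ has more than half the volume, so $U_k\subseteq U_{k-1}$. Let $X_k=\{x\in X:\operatorname{dist}(x,U_k)<h\}$. The open balls of radius $h$ around $X_k$ cover the connected set $U_k$, and each of them meets it. So $X_k$ is connected as a graph.

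The adversary maintains a path with two invariants:

- $W_k:=X_k\cup\{\text{head}\}$ is connected;
- every vertex before the head is at distance greater than $2h$ from $W_k\setminus\{\text{head}\}$.

Both hold initially, with head $p_0$ and $W_0=X$.

At query $k$, the path is left unchanged if its head lies in $X_k$. Otherwise, take a shortest graph path inside $W_{k-1}$ from the head to $X_k$, and append it without its last vertex. A shortest path has no shortcuts, and among its vertices outside $X_k$ only the last is adjacent to $X_k$. So the result is again a path, both invariants persist, and $W_k\subseteq W_{k-1}$. The adversary answers with the field of the updated path.

Every point of $W_k$ is within $3h$ of $U_k$, and hence at distance at least $7h$ from the first $k$ queries. The current head and all later vertices lie in $W_k$. By the last sentence of Step 2, later extensions change no earlier answer. The field of the final path therefore has all three properties. ∎

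**Proof of Theorem 3.3(ii).** Normalize so that $L=6$ and $R=9$. Let $\mathcal C=\{\|y\|\le1,\ |t|\le4\}$ and $\sigma=36/(|\rho|L)$. Take $c=10^{-8}$. Then $|\rho|L\ge1/c$ implies $\sigma\le10^{-4}$ and $M\ge(c|\rho|L)^{n-1}$.

Fix a deterministic method. We construct $6$-Lipschitz maps $F_j$, nested balls $\mathcal B_j=\bar B(a_j,\sigma^j)$ and orthogonal matrices $Q_j$ such that:

- $F_j(z)=E(Q_j(z-a_j))$ on $\mathcal B_j$;
- the first $jM$ queries of the method on $F_j$ avoid $\mathcal B_j$.

Start with $F_0=E$, $a_0=0$ and $Q_0=\mathrm{id}$. To obtain $F_{j+1}$, replace $F_j$ on $\mathcal B_j$ by
$$\sigma^jG\big(\sigma^{-j}Q_j(z-a_j)\big).$$
This leaves the first $jM$ answers unchanged. The next $M$ queries then define a deterministic strategy against $G$, and we choose $G$ by Lemma B.1. Homogeneity of $E$ gives continuity across $\partial\mathcal B_j$. Properties 2 and 3 of the lemma give the two invariants for $j+1$.

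After $J\ge1$ stages, let $F=F_J$ and $z^\star=a_J$. Then:

- on $\mathcal B_j\setminus\mathcal B_{j+1}$ with $j<J$, we have $\|Fz\|\ge\sigma^{j+1}/3$ and $\|z-z^\star\|\le2\sigma^j$;
- on $\mathcal B_J$, we have $\|Fz\|\ge\|z-z^\star\|/3$;
- outside $\mathcal B_0$, we have $\|Fz\|\ge\|z\|/3\ge\|z-z^\star\|/6$.

Thus $\|z-z^\star\|\le(6/\sigma)\|Fz\|=|\rho|\|Fz\|$ everywhere. The weak MVI follows from the Cauchy–Schwarz inequality.

On $\partial\mathcal C$ we have $F=E$. Its first block is a nonnegative multiple of $y$. Its last coordinate is nonnegative at $t=4$ and negative at $t=-4$. So $F$ points outward.

The first $JM$ queries avoid $\mathcal B_J$, so $\|Fz\|\ge\sigma^J/3$ at each of them. Choose $J=\lfloor\log(1/(4\varepsilon))/\log(|\rho|L)\rfloor$. If $J\le0$, there is nothing to prove. Otherwise $\sigma^J\ge4\varepsilon$, so none of these queries is an $\varepsilon$-solution, and $\mathcal N>JM$. Since $1/(4\varepsilon)=LR/(216\varepsilon)\ge cLR/\varepsilon$, the stated bound follows. ∎
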